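# Do Fully-Connected Nets Ever Catch Up with Convolutional Nets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Arora showed that a fully-connected net trained by an orthogonal equivariant algorithm can need $\Omega(d^2)$ samples on a task where a convolutional net needs $O(1)$. Their bound leaves open whether this is a one-time cost, and whether it is peculiar to their task. We show that it is a permanent multiplicative factor on very broad classes of tasks.

Consider Gaussian inputs and *any* classifier that is invariant under permuting its $p+1$ patches. With constant label noise, error $\varepsilon$ requires $\Omega(pd/\varepsilon)$ samples, for every $\varepsilon$ below one eighth of the error attainable from the mean patch and the norm. The constant is absolute, and the classifier need only be measurable. Without label noise we lose a factor $\log(1/\varepsilon)$ in general, and no logarithm for regular classifiers. This settles the open problem of Li, Zhang and Arora: their task has equivariant sample complexity $\Theta(d^2/\varepsilon)$.

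We then drop Gaussianity. On *any* bounded image distribution with Gaussian pixel noise, and for *any* ReLU classifier that depends on $r$ input directions, the optimal equivariant error is $\Theta(rd/n)$ for all large $n$.

The main tool is a lower bound on entropy growth in $SO(d)$ that holds at every scale.

## 1 Introduction

Convolutional nets (ConvNets) generalize better than fully-connected (FC) nets when data is scarce. It is often suggested that scale erases the difference: an FC net spends some samples discovering the geometry of images, and from then on it learns as fast as a ConvNet. The alternative is that every further gain in accuracy costs the FC net a large multiple of what it costs the ConvNet. Which is right?

Li, Zhang and Arora (2021) made the comparison rigorous. They used the fact that FC nets trained by SGD from Gaussian initialization are *orthogonal equivariant*, whatever their width and depth. On Gaussian inputs with the target
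$$h^*(x)=\mathrm{sign}\Big(\sum_{i\le d/2}x_i^2-\sum_{i>d/2}x_i^2\Big),$$
they proved a lower bound of about $d^2/\sqrt\varepsilon$ samples for all such algorithms. A ConvNet needs about $1/\varepsilon$. These bounds cross near $\varepsilon=d^{-4}$, so they allow the FC net to catch up. The authors asked whether any single task requires $\Omega(d^2/\varepsilon)$ samples. Their proof also relies on the algebra of quadratic forms, so it says little about other ConvNets or other images.

We prove that FC nets trained in this way never catch up.

1. **Every pooled ConvNet (Theorem 5.1).** Apply any function to each of $p+1$ disjoint patches, pool by any symmetric rule, and apply any head. Beating an explicit trivial baseline by a constant factor costs $\Omega(pd/\varepsilon)$ samples under constant label noise.
2. **Every target (Theorem 5.2).** Any packing lower bound for the rotations of a target is multiplied by $1/\varepsilon$ at higher accuracy, up to logarithms.
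3. **The open problem (Theorem 5.3, Corollary 5.4).** With noiseless labels, $h^*$ has equivariant sample complexity $\Theta(d^2/\varepsilon)$.
4. **Every noisy image distribution (Theorem 5.5).** For a ReLU classifier depending on $r$ directions, the optimal equivariant error is eventually $\Theta(rd/n)$, with absolute constants. For a ConvNet with one short filter this is $\Theta(d^2/n)$, while ConvNets achieve $O(\log d/n)$.

The first result is the hardest. A general ConvNet can oscillate arbitrarily fast, and we have no formula for the distance between two of its rotations. We bound the entropy of its approximate symmetries in two ways, by heat flow and by representation theory. Each bound contains the logarithm of the oscillation frequency, and the two logarithms cancel.

**Scope.** Results 1–3 are non-asymptotic but assume spherically symmetric inputs. Result 4 drops this assumption and allows overlapping filters, but holds beyond a sample size that depends on the task. None of the results covers Adam, which is not orthogonal equivariant.

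**Paper structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives two examples and the three lemmas behind the main theorem. Section 5 contains the results. The remaining proofs are in the appendices.

## 2 Related Works

Ng (2004) introduced lower bounds from rotation invariance. Warmuth et al. (2021) and Ghosh et al. (2026) developed them for sparse linear targets.

The closest work is Li et al. (2021), which builds on the packing bounds of Benedek and Itai (1991) and Long (1995). It obtains the rate $d^2/\varepsilon$ only when the input distribution may depend on the algorithm, or when the target ranges over a $d$-parameter family. Wang and Wu (2023) and Lahoti et al. (2024) separate convolutional, locally connected and FC nets on particular tasks. Abbe and Boix-Adserà (2022) derive computational limits from equivariance. Mori and Weber (2026) and Waber et al. (2026) analyze particular SGD dynamics. Our bounds apply to every equivariant algorithm and to each individual target in a broad class.

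That a regular classifier with $k$ parameters should have a learning curve of order $k/n$ is an old idea (Amari, 1993). The lower bound of Theorem 5.5 applies a classical local Fano argument in this spirit. It also uses the observation that the inputs reveal the rotation much more slowly than the labels do. Lemma 4.1 is in the information-theoretic tradition of Haussler and Opper (1997).

Our heat-flow argument adapts the proof of the entropy power inequality by Stam (1959) and Blachman (1965). For information inequalities on groups, see Chirikjian (2010) and Gavalakis et al. (2026). For the doubling of small sets in compact Lie groups, see Jing et al. (2023) and Machado (2024). Using dimensions of representations to bound correlations goes back to Sarnak and Xue (1991) and Gowers (2008). Ellis et al. (2024) prove spectral bounds for subsets of $SO(d)$ of measure at least $e^{-cd}$. Lemma 4.3 reaches much smaller sets, for vectors that are spread over many directions.

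## 3 Notation and Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $H$ is entropy or the binary entropy function. We write $P_V$ for the orthogonal projection onto $V$.

We use the Donsker–Varadhan inequality and the corresponding form of Fano's inequality:
$$\mathrm{KL}(\nu\|\mu)\ge \mathbb E_\nu\phi-\log\mathbb E_\mu e^{\phi},\qquad \mathrm{KL}(\nu\|\mu)\ge\nu(A)\log\frac1{\mu(A)}-\log2. \tag{1}$$

### 3.1 Tasks and equivariant algorithms

A task consists of an input distribution $P$ on $\mathbb R^d$, a measurable target $h:\mathbb R^d\to\{\pm1\}$, and a noise rate $\eta\in[0,1/2)$. The training set $S$ has $n$ independent examples, and each label is flipped independently with probability $\eta$. The error of a classifier $\phi$ is $P(\phi\ne h)$.

**Definition 3.1.** A randomized algorithm $\mathcal A$ is *orthogonal equivariant* if $\mathcal A(\{(Ux_i,y_i)\})\circ U$ and $\mathcal A(\{(x_i,y_i)\})$ have the same law for every $U\in O(d)$. Let $\mathrm{Err}(n)$ be the infimum of the expected error over these algorithms. Let $\mathcal N(\varepsilon)$ be the least $n$ with $\mathrm{Err}(n)\le\varepsilon$.

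The algorithm may be tailored to the task. The class includes SGD on FC nets from Gaussian initialization, with momentum, weight decay and any schedule (Li et al., 2021, Appendix C).

An equivariant algorithm has the same expected error on every rotated task $(Ux,y)$. So $\mathrm{Err}(n)$ is at least the Bayes error under any prior on $U$. Conversely, any algorithm becomes equivariant if its inputs are first multiplied by a Haar-random orthogonal matrix (ibid., Lemma D.1).

Call $P$ *spherical* if it is $O(d)$-invariant with no atom at $0$. Rotations then act orthogonally on $L^2(P)$ by $\pi(U)f=f\circ U^{-1}$. Define
$$\rho(U)=P(\pi(U)h\ne h)=\tfrac14\|\pi(U)h-h\|^2 .$$
This function is continuous, and $\rho(UU')\le\rho(U)+\rho(U')$. If $U$ has any prior and $U'$ is an independent draw from its posterior given $S$, the triangle inequality gives
$$\mathrm{Err}(n)\ge\tfrac12\,\mathbb E\,\rho(U^{-1}U'). \tag{2}$$

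For upper bounds we use the one-inclusion algorithm (Haussler et al., 1994). On any $m$ points labeled by a member of a class, its number of leave-one-out mistakes is at most the VC dimension of the class on those points.

### 3.2 Calculus on the rotation group

Let $G=SO(N)$ with $N\ge6$. Write $\mathrm{KL}(\nu)$ for relative entropy with respect to Haar measure. Put $E_{ab}=e_ae_b^\top-e_be_a^\top$ and $X_{ab}\phi(U)=\frac{d}{ds}\phi(Ue^{sE_{ab}})|_{s=0}$.

For an orthogonal representation $\pi$, put $L_M=d\pi(M)$ and $L_{ab}=L_{E_{ab}}$. Define
$$Q_{ab}=-\sum_cL_{ac}L_{bc},\qquad \Omega=\sum_aQ_{aa},\qquad (\Sigma_f)_{ab}=\sum_c\langle L_{ac}f,L_{bc}f\rangle .$$
On functions on $G$, the same formulas with $X_{ab}$ in place of $L_{ab}$ define $Q_{ab}$ and $\Omega$.

The Casimir operator $\Omega$ commutes with $G$, and its nonzero eigenvalues are at least $2(N-1)$. The matrix $\Sigma_f$ is positive semidefinite and has trace $\langle f,\Omega f\rangle$. It satisfies $\Sigma_{\pi(U)f}=U\Sigma_fU^\top$.

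Since $[E_{ac},E_{bc}]=-E_{ab}$ for distinct $a,b,c$,
$$Q_{ab}-Q_{ba}=(N-2)L_{ab}. \tag{3}$$
The matrix $T_{ab}=\langle Q_{ab}f,g\rangle=\sum_c\langle L_{bc}f,L_{ac}g\rangle$ is a cross-Gram matrix. Hence
$$\|T\|_{op}^2\le\|\Sigma_f\|_{op}\|\Sigma_g\|_{op},\qquad \|T\|_F^2\le\|\Sigma_f\|_{op}\operatorname{tr}\Sigma_g. \tag{4}$$

Let $\gamma_t$ be the heat kernel of $e^{-t\Omega}$. It is conjugation invariant. In the Frobenius metric, $G$ has Ricci curvature $(N-2)/4$ and $-\Omega$ is four times the Laplacian. The Bakry–Émery theory (Bakry et al., 2014) therefore gives two facts.

- We have $\mathrm{KL}(\nu*\gamma_t)\le e^{-2(N-2)t}\,\mathrm{KL}(\nu)$.
- Under $\gamma_t$, a 1-Lipschitz function is subgaussian with variance proxy $Ct$.

## 4 Warm-up Examples and Proof Overview

### 4.1 Example 1: a finite group charges only once

Take Gaussian inputs and noiseless labels, and require equivariance only under permutations of pixels. The target then has finitely many transformed copies. Outputting a random copy that fits the data is equivariant, and its error decays exponentially in $n$. So a large packing number does not by itself give a permanent gap.

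### 4.2 Example 2: the circle charges at every scale

Now let $d=2$, and consider the set of small angles $\theta$ with $\rho(\theta)\le\varepsilon$. Because $\rho(2\theta)\le2\rho(\theta)$, doubling $\varepsilon$ at least doubles this set. A learner must therefore gain one more bit to go from error $2\varepsilon$ to error $\varepsilon$. At that stage a noisy label carries $O(\varepsilon)$ bits, so the step takes $\Omega(1/\varepsilon)$ samples.

We want the same argument with $pd$ bits in place of one, starting from constant error.

### 4.3 Proof overview

The quantity that replaces the one bit is the *entropy growth*
$$\Delta(\nu)=\mathrm{KL}(\nu)-\mathrm{KL}(\nu*\nu),$$
defined when $\mathrm{KL}(\nu)<\infty$. Let $G=SO(N)$ act on an $N$-dimensional subspace of $\mathbb R^d$.

**Lemma 4.1 (growth costs samples).** Let $P$ be spherical and $b\le1/4$. Suppose that $\Delta(\nu)\ge\kappa$ for every $\nu$ on $G$ with $\mathrm{KL}(\nu)<\infty$ and $\mathbb E_\nu\rho\le b$. Then for $0<\varepsilon\le b/2$,
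$$\mathcal N(\varepsilon)\ge\frac{c\,\kappa}{\varepsilon\log(1/\max\{\eta,\varepsilon\})}.$$

*Proof.* Let $R(\delta)=\inf\{\mathrm{KL}(\nu):\mathbb E_\nu\rho\le\delta\}$, which is finite for $\delta>0$. If $\nu$ is feasible for $R(2\varepsilon)$, then $\nu*\nu$ is feasible for $R(4\varepsilon)$. So $R(2\varepsilon)-R(4\varepsilon)\ge\kappa$.

Let $U$ be Haar and suppose $\mathrm{Err}(n)\le\varepsilon$. Take $U'$ as in (2). Data processing and convexity of relative entropy give
$$I(U;S)\ge I(U;U')\ge\mathrm{KL}(\text{law of }U^{-1}U')\ge R(2\varepsilon).$$

For an upper bound, take $\nu$ feasible for $R(4\varepsilon)$. Set $U''=UZ$, where $Z\sim\nu$ is independent of $(U,S)$. Then $I(U;U'')=\mathrm{KL}(\nu)$. Each label differs from the prediction of $\pi(U'')h$ with probability at most $\eta+4\varepsilon(1-2\eta)$. Therefore
$$I(U;S)\le I(U;U'')+I(U;S\mid U'')\le\mathrm{KL}(\nu)+n\big[H(\eta+4\varepsilon(1-2\eta))-H(\eta)\big].$$
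The bracket is at most $4\varepsilon\log(1/\eta)$ by concavity, and also at most $H(4\varepsilon)$. Take the infimum over $\nu$ and compare the two bounds. ∎

It remains to show that approximate symmetries of the target have large entropy growth. The next lemma says that growth is at least the information that survives blurring, divided by the number of scales.

**Lemma 4.2 (heat flow).** If $\mathrm{KL}(\nu)<\infty$ and $0<t\le1/N$, then
$$\mathrm{KL}(\nu*\gamma_t)\le C\,\Delta(\nu)\log\frac2{Nt}.$$

A component of the target with eigenvalue $\lambda$ survives blurring for time $1/\lambda$. Applying Lemma 4.2 at that time loses a factor $\log(\lambda/N)$, which can be arbitrarily large. The last lemma recovers exactly this factor.

**Lemma 4.3 (spread vectors are hard to preserve).** Let $\pi$ be an orthogonal representation on which $\Omega=\lambda>0$. Let $f$ be a unit vector with $\|\Sigma_f\|_{op}\le\lambda/p$. If $\mathbb E_\nu\langle\pi(U)f,f\rangle\ge1/4$, then
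$$\mathrm{KL}(\nu)\ge c\,pN\log(1+\lambda/N).$$

Lemmas 4.2 and 4.3 are proved in Appendices A and B.

## 5 Lower Bounds

### 5.1 $\Omega(pd/\varepsilon)$ for every pooled ConvNet

**Definition 5.1.** Let $V\subset\mathbb R^d$ have dimension at most $d/2$. A target $h$ is *$(V,p)$-symmetric* if there is a group $\Gamma\subset O(d)$ that preserves both $h$ and $V$, such that every nonzero $\Gamma$-invariant subspace of $V^\perp$ has dimension at least $p$. The *baseline error* $a$ is the least error of a classifier that depends only on $P_Vx$ and $\|x\|$.

Suppose $x$ consists of $p+1$ patches and $h$ is invariant under permuting them. Let $V$ be the space of images whose patches are all equal. Then $V^\perp$ is a sum of copies of the standard irreducible representation of $S_{p+1}$, which has dimension $p$. So $h$ is $(V,p)$-symmetric. The baseline sees only the mean patch and the norm.

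This covers every ConvNet with disjoint receptive fields and global pooling. Its depth, weights, activations, pooling rule and head are arbitrary.

**Theorem 5.1.** Let $d\ge12$, let $P$ be spherical, and let $h$ be $(V,p)$-symmetric with baseline error $a$. For every $0<\varepsilon\le a/8$,
$$\mathcal N(\varepsilon)\ge\frac{c\,pd}{\varepsilon\log(1/\max\{\eta,\varepsilon\})}.$$

*Proof.* Let $G=SO(V^\perp)$, so $N\ge d/2$. Decompose $h=\sum_\lambda h_\lambda$ into eigenvectors of $\Omega$. The invariant part is $h_0=\mathbb E[h\mid P_Vx,\|x\|]$. Thus
$$\sum_{\lambda>0}\|h_\lambda\|^2=\mathbb E(1-h_0^2)\ge\mathbb E(1-|h_0|)=2a.$$

The group $\Gamma$ commutes with $\Omega$, so it fixes each $h_\lambda$ and commutes with $\Sigma_{h_\lambda}$. Every eigenspace of this matrix therefore has dimension at least $p$. Its trace is $\lambda\|h_\lambda\|^2$, so
$$\|\Sigma_{h_\lambda}\|_{op}\le\lambda\|h_\lambda\|^2/p. \tag{5}$$

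Let $\mathrm{KL}(\nu)<\infty$ and $\mathbb E_\nu\rho\le a/4$. Then
$$\sum_{\lambda>0}\big(\|h_\lambda\|^2-\mathbb E_\nu\langle\pi(U)h_\lambda,h_\lambda\rangle\big)=2\,\mathbb E_\nu\rho\le\frac14\sum_{\lambda>0}\|h_\lambda\|^2.$$
So for some $\lambda>0$, the vector $f=h_\lambda/\|h_\lambda\|$ satisfies $\mathbb E_\nu\langle\pi(U)f,f\rangle\ge3/4$.

Convolving $\nu$ with $\gamma_{1/\lambda}$ multiplies this expectation by $e^{-1}$, which leaves it above $1/4$. Lemmas 4.3 and 4.2 give
$$c\,pN\log(1+\lambda/N)\le\mathrm{KL}(\nu*\gamma_{1/\lambda})\le C\,\Delta(\nu)\log(2\lambda/N).$$
Since $\lambda\ge N$, we get $\Delta(\nu)\ge c\,pd$. Apply Lemma 4.1 with $b=a/4$. ∎

**Remark 5.1 (max pooling).** Take Gaussian inputs, and let $h$ indicate whether $\max_ix_i$ exceeds its median. Here $p=d-1$. Center $x$ and rescale it to norm $\sqrt d$. The result is independent of the mean and the norm of $x$. This changes the maximum by $O(\sqrt{\log d/d})$ in probability, whereas the maximum has a Gumbel limit on the scale $1/\sqrt{\log d}$. Hence $a\to1/2$. Detecting one bright pixel thus needs $\Omega(d^2/\varepsilon)$ samples under constant label noise.

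### 5.2 Every packing bound amplifies

Symmetry was used only to cancel a logarithm. Without it we obtain a bound for all targets.

**Theorem 5.2.** Let $d\ge6$, let $P$ be spherical, let $h$ be any target, and let $\alpha\le1/8$. Choose $\tau\in(0,1]$ with $\mathbb E_{\gamma_{\tau/d}}\rho\le\alpha$. Suppose the $SO(d)$-orbit of $h$ contains $D$ classifiers that disagree pairwise with probability more than $8\alpha$. Then for $0<\varepsilon\le\alpha/2$,
$$\mathcal N(\varepsilon)\ge\frac{c\log(D/4)}{\varepsilon\,\log(2/\tau)\,\log(1/\max\{\eta,\varepsilon\})}.$$

A rotation drawn from $\gamma_{\tau/d}$ moves a point by relative distance of order $\sqrt\tau$. So $\tau$ is a noise level that $h$ tolerates. From the same packing, the Benedek–Itai bound gives only $\Omega(\log D)$.

*Proof.* If $\mathbb E_\nu\rho\le\alpha$, then $\rho$ has mean at most $2\alpha$ under $\nu*\gamma_{\tau/d}$. That law gives mass at least $1/2$ to $\{\rho\le4\alpha\}$. This set has $D$ disjoint translates, so its Haar measure is at most $1/D$. By (1), $\mathrm{KL}(\nu*\gamma_{\tau/d})\ge\frac12\log(D/4)$. Apply Lemmas 4.2 and 4.1. ∎

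### 5.3 $\Theta(d^2/\varepsilon)$ with noiseless labels

Call $h$ *$B$-regular*, where $B\ge1$, if $h=\mathrm{sign}\,\psi$ for a 1-Lipschitz function $\psi$ with
$$P\big(|\psi(x)|\le u\|x\|/\sqrt d\,\big)\le Bu\qquad\text{for all }u>0.$$

**Theorem 5.3.** In the setting of Theorem 5.1, let $\eta=0$ and $a>0$, and let $h$ be $B$-regular. There is $c(a,B)>0$ such that, for all $n\ge1$,
$$\mathrm{Err}(n)\ge c(a,B)\min\{1,\ pd/n\}.$$

The proof is in Appendix C.

**Corollary 5.4.** There is an absolute $\varepsilon_0>0$ such that the noiseless Gaussian task $h^*$ satisfies $\mathcal N(\varepsilon)=\Theta(d^2/\varepsilon)$, for all even $d\ge12$ and all $\varepsilon\le\varepsilon_0$.

*Proof.* Take $\Gamma=O(d/2)\times O(d/2)$, $V=\{0\}$ and $p=d/2$. Swapping the two halves $x',x''$ of $x$ flips the label, so $a=1/2$.

Let $\psi=(\|x'\|-\|x''\|)/\sqrt2$ and $\beta=\|x'\|^2/\|x\|^2$. Then $|\psi|/\|x\|\ge|\beta-1/2|$. The variable $\beta\sim\mathrm{Beta}(d/4,d/4)$ has density at most $C\sqrt d$. So $h^*$ is $C$-regular, and Theorem 5.3 gives the lower bound.

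Signs of quadratic forms have VC dimension at most $d(d+1)/2$. The symmetrized one-inclusion algorithm gives the upper bound. ∎

### 5.4 Arbitrary images

If $P$ is not spherical, unlabeled inputs reveal the pixel basis, and an FC net might hope to exploit this. In the long run it cannot.

Call $h$ *polyhedral* if it is constant on each open cell of a finite hyperplane arrangement. The sign of any network built from affine maps, ReLUs and max pooling is polyhedral. Let $r$ be the least dimension of a subspace $V$ such that $h$ is almost everywhere a function of $P_Vx$.

**Theorem 5.5.** Let $d\ge2$. Let $P$ be the law of $z+\sigma\xi$, where $z$ is any bounded random vector, $\xi$ is an independent standard Gaussian, and $\sigma>0$. For every polyhedral $h$ with noiseless labels,
$$c\,rd\le\liminf_{n\to\infty}n\,\mathrm{Err}(n)\le\limsup_{n\to\infty}n\,\mathrm{Err}(n)\le2rd.$$

The proof is in Appendix D.

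**Remark 5.2.** Take any nonzero filter $w\in\mathbb R^s$, any $\theta>0$, and
$$h(x)=\mathrm{sign}\Big(\sum_{i=1}^{d-s+1}\mathrm{ReLU}\big(\langle w,x_{i:i+s-1}\rangle+b\big)-\theta\Big).$$
The shifted filters are linearly independent, and each is normal to a facet of the decision boundary. So $r=d-s+1$.

Counting cells in parameter space shows that these ConvNets have VC dimension $O(s\log d)$. Fit three of them on disjoint thirds of the data and take a majority vote. The expected error is $O(s\log d/n)$ (Aden-Ali et al., 2024). For $s\le d/2$, every equivariantly trained FC net is therefore eventually worse by a factor $\Omega(d^2/(s\log d))$, on every distribution in Theorem 5.5.

## 6 Conclusion

An orthogonal equivariant learner must keep refining its estimate of the pixel basis. On pooled convolutional tasks, each halving of the error requires $\Omega(pd)$ further bits, and no amount of earlier data removes this cost. We have not determined whether the factor $\log(1/\varepsilon)$ in Theorem 5.1 is necessary for irregular targets with noiseless labels. It also remains open whether FC nets trained with Adam catch up. Example 1 shows that permutation equivariance alone cannot rule this out.

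## A Proof of Lemma 4.2

For a smooth positive density $q$, let $s_q(U)$ be the matrix $(X_{ab}\log q(U))$. Define the Fisher information $J(q)=\mathbb E_q\|s_q\|_F^2$. Integration by parts gives $\mathbb E_qs_q=0$.

Let $U,U'$ be independent with density $q$, and let $Y=UU'$. The density of $Y$ is
$$\int q(u)\,q(u^{-1}y)\,du=\int q(yu'^{-1})\,q(u')\,du'.$$
Differentiating the two expressions gives
$$s_{q*q}(Y)=\mathbb E[s_q(U')\mid Y]=\mathbb E[U'^\top s_q(U)U'\mid Y].$$
Both matrices inside the expectations have second moment $J(q)$. They are uncorrelated, because $s_q(U)$ has mean zero and is independent of $U'$. Averaging them and applying Jensen's inequality gives Stam's inequality, $J(q*q)\le J(q)/2$.

Put $\nu_t=\nu*\gamma_t$ and $K(t)=\mathrm{KL}(\nu_t)$. For $t>0$ the density of $\nu_t$ is smooth and positive, and $K'(t)=-J(\nu_t)$. Since $\gamma_t$ is conjugation invariant, $\nu_t*\nu_t=\nu*\nu*\gamma_{2t}$. Hence
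$$\frac d{dt}\Delta(\nu_t)=-J(\nu_t)+2J(\nu_t*\nu_t)\le0.$$

Relative entropy is lower semicontinuous and does not increase under convolution, so $\Delta(\nu_t)\to\Delta(\nu)$ as $t\to0$. For every $t>0$ we conclude that
$$\Delta(\nu)\ge\Delta(\nu_t)=K(t)-\mathrm{KL}(\nu*\nu_{2t})\ge K(t)-K(2t). \tag{6}$$

Let $j\ge0$ be the least integer with $2^jt\ge1/N$. Entropy decay gives $K(2^{j+1}t)\le K(2^jt)/2$, so $K(2^jt)\le2\Delta(\nu)$ by (6). Summing (6) over the first $j$ scales gives $K(t)\le(j+2)\Delta(\nu)$. ∎

## B Proof of Lemma 4.3

Let $F(U)=\langle\pi(U)f,f\rangle$ and $\ell=\lambda/N\ge1$. For $t>0$, let $\mathbb E_t$ denote expectation under the density proportional to $e^{tF}$. Put $m(t)=\mathbb E_tF$.

It suffices to show that $m(t)\le1/8$ for $t=c\,pN\log(1+\ell)$. Indeed, convexity then gives $\log\int e^{tF}\le t\,m(t)\le t/8$. By (1), $\mathrm{KL}(\nu)\ge t/4-t/8$.

**Step 1: derivative bounds.** Put $f_U=\pi(U)^{-1}f$, $A_{ab}=X_{ab}F$ and $T_{ab}=Q_{ab}F=\langle Q_{ab}f,f_U\rangle$. The matrix $A$ is skew. Both $\Sigma_f$ and $\Sigma_{f_U}$ have trace $\lambda$ and norm at most $\lambda/p$. By (3) and (4),
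$$\|T\|_{op}\le\frac\lambda p,\qquad\|T\|_F\le\frac\lambda{\sqrt p},\qquad\|A\|_F\le\frac{2\lambda}{(N-2)\sqrt p}.$$

Integration by parts reads $t\,\mathbb E_t[A_{ab}\phi]=-\mathbb E_t[X_{ab}\phi]$. Take $\phi=A_{ab}$, sum over $a,b$, and use $\Omega F=\lambda F$. This gives
$$t\,\mathbb E_t\|A\|_F^2=\lambda\,m(t),\qquad\text{so}\qquad m(t)\le\frac{9\,t\ell}{pN}. \tag{7}$$
This proves the lemma when $\ell$ is bounded by an absolute constant.

Next take $\phi=(A^3)_{ba}=\sum_{c,e}A_{bc}A_{ce}A_{ea}$ and sum over $a,b$. Differentiating the first or the last factor gives $\operatorname{tr}(TA^2)$, whose absolute value is at most $(\lambda/p)\|A\|_F^2$. Differentiating the middle factor gives
$$-\sum_{b,e}\Big\langle\sum_cA_{bc}L_{ce}f,\ \sum_aA_{ea}L_{ab}f_U\Big\rangle .$$
By Cauchy–Schwarz its absolute value is at most
$$\operatorname{tr}(A\Sigma_fA^\top)^{1/2}\operatorname{tr}(A\Sigma_{f_U}A^\top)^{1/2}\le(\lambda/p)\|A\|_F^2.$$
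Since $\operatorname{tr}A^4=\|AA^\top\|_F^2$ and $m(t)\le1$, equation (7) yields
$$t^2\,\mathbb E_t\|AA^\top\|_F^2\le3\lambda^2/p. \tag{8}$$

**Step 2: an inequality for one irreducible representation.** We use standard facts from Knapp (2002). Complex irreducible representations of $G$ are indexed by highest weights $w=(w_1,\dots,w_k)$, where $k=\lfloor N/2\rfloor$. The numbers $u_i=|w_i|/N$ are nonincreasing. We need three estimates.

*Casimir.* The operator $\Omega$ acts by the scalar
$$\lambda_w=2\sum_iw_i(w_i+N-2i)\le2N^2\sum_iu_i(1+u_i).$$

*Fourth-order Casimir.* The operator $\sum_{a,b}Q_{ab}^*Q_{ab}$ commutes with $G$, so it acts by a scalar $\theta_w$. A unit highest weight vector $v$ has $\|L_{2i-1,2i}v\|=|w_i|$. Thus $\|Q_{aa}v\|\ge\langle v,Q_{aa}v\rangle\ge w_i^2$ for $a\in\{2i-1,2i\}$. Hence
$$\theta_w\ge2N^4\sum_iu_i^4.$$

*Dimension.* Weyl's formula is $\dim w=\prod_{\alpha>0}(1+\langle w,\alpha\rangle/\langle\varrho,\alpha\rangle)$, where $\varrho_i=N/2-i$. Every factor is at least 1. For $i<j$, one of the roots $e_i\pm e_j$ contributes at least $1+u_i$. By Chebyshev's sum inequality,
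$$D_w:=\log\dim w\ge\sum_i(k-i)\log(1+u_i)\ge\frac N8\sum_i\log(1+u_i).$$

Fix $R\ge1$. For $u\le R$ we have $u(1+u)\le3R^2\log(1+u)$. For $u>R$ we have $u(1+u)\le2u^2\sqrt{\log(1+u)/\log(1+R)}$. The three estimates and Cauchy–Schwarz now give
$$\lambda_w\le48R^2ND_w+8\sqrt{\frac{\theta_wD_w}{N\log(1+R)}}. \tag{9}$$

**Step 3: averaging over the spectrum.** Let $\varphi=e^{tF/2}$, with Peter–Weyl decomposition $\varphi=\sum_w\varphi_w$. Draw $w$ with probability $\|\varphi_w\|^2/\|\varphi\|^2$. We compute or bound the three averages needed in (9).

By (7),
$$\mathbb E\lambda_w=\frac{\sum_{a,b}\|X_{ab}\varphi\|^2}{\|\varphi\|^2}=\frac{t\lambda\,m(t)}4.$$

We have $Q_{ab}\varphi=\varphi\cdot(\frac t2T-\frac{t^2}4AA^\top)_{ab}$. So (8) gives
$$\sqrt{\mathbb E\theta_w}\le\Big(\frac12+\frac{\sqrt3}4\Big)\frac{t\lambda}{\sqrt p}\le\frac{t\lambda}{\sqrt p}.$$

Finally, $\varphi(U)=\langle\tilde\pi(U)\Psi,\Psi\rangle$, where $\tilde\pi=\bigoplus_j\pi^{\otimes j}$ and
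$$\Psi=\bigoplus_{j\ge0}\sqrt{(t/2)^j/j!}\;f^{\otimes j},\qquad\|\Psi\|^2=e^{t/2}.$$
Let $\Psi_w$ be the isotypic components of $\Psi$. Schur orthogonality and the triangle inequality give $\|\varphi_w\|\le\|\Psi_w\|^2/\sqrt{\dim w}$. Therefore $\sum_w\dim w\,\|\varphi_w\|^2\le e^t$. Also $\|\varphi\|^2\ge1$, because $F$ has Haar mean zero. Jensen's inequality gives $\mathbb ED_w\le t$.

Average (9), apply Cauchy–Schwarz, and divide by $t\lambda/4$:
$$m(t)\le\frac{CR^2}\ell+C\sqrt{\frac t{pN\log(1+R)}}.$$
Take $R=\ell^{1/4}$. If $\ell$ exceeds an absolute constant and $t=c\,pN\log(1+\ell)$ with $c$ small, the right side is at most $1/8$. Smaller $\ell$ is covered by (7). ∎

## C Proof of Theorem 5.3

Keep $G$, $N$ and $h_\lambda$ from the proof of Theorem 5.1.

**Step 1: labels carry little information.** Let $U$ be random in $G$ and independent of $x$. Suppose every 1-Lipschitz function of $U$ is subgaussian with variance proxy $C\theta^2/N$. We claim that
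$$H\big(h(U^{-1}x)\mid x\big)\le CB\theta. \tag{10}$$

Given $x$, the variable $Z=\sqrt d\,\psi(U^{-1}x)/\|x\|$ is subgaussian about its mean $\mu(x)$, with proxy $C\theta^2$. Since $H(q)\le2\sqrt q$, the entropy of its sign is at most $Ce^{-c\mu(x)^2/\theta^2}$.

Given $x$, we also have $|Z-\mu(x)|\le C\theta$ with probability at least $1/2$. As $U^{-1}x\sim P$, regularity gives $P(|\mu(x)|\le u\theta)\le2B(u+C)\theta$. Summing over integer shells in $u$ proves (10).

**Step 2: low frequencies.** Apply (10) to $\gamma_t$ with $t=1/(\ell_*N)$. The variance of a sign is at most a constant times its entropy, so
$$\|h\|^2-\|e^{-t\Omega}h\|^2\le CB/\sqrt{\ell_*}.$$
Choose $\ell_*=CB^2/a^2$ with $C$ large, and put $g=\sum_{0<\lambda\le\ell_*N}h_\lambda$. Then $\|g\|^2\ge a$.

These components are spherical harmonics of degree at most $\ell_*$ on $V^\perp$. They embed in tensors of order at most $\ell_*$, so on them $\|L_M\|\le\ell_*\|M\|_{op}$. By (3), $L_M=\sum_{a,b}M_{ab}Q_{ab}/(N-2)$. Applying (4) and (5) in each eigenspace gives
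$$\|L_Mg\|\le2\ell_*\|M\|_F/\sqrt p. \tag{11}$$

**Step 3: a local prior.** Let $M$ be skew with independent Gaussian entries of variance $1/N$ above the diagonal, conditioned on $\|M\|_{op}\le C_0$. Here $C_0$ is a large absolute constant.

The conditioning set is convex, so 1-Lipschitz functions of $M$ are subgaussian with proxy $2/N$ (Bakry et al., 2014). The law is invariant under conjugation by signed permutations. Hence the entries above the diagonal remain centered and uncorrelated, with a common variance of at least $c/N$.

Use the prior $U=e^{\theta M}$ and put $Y=L_Mg$. Then $\mathbb EY=0$ and
$$\mathbb E\|Y\|^2\ge\frac cN\langle g,\Omega g\rangle\ge c\,a.$$
By (11), $\langle Y,v\rangle$ has proxy $C\ell_*^2/(pN)$ for every unit $v$. Apply (1) to the posterior, and then use (10):
$$\mathbb E\big\|\mathbb E[Y\mid S]\big\|^2\le\frac{C\ell_*^2}{pN}\,I(M;S)\le\frac{C\ell_*^2Bn\theta}{pN}.$$

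Let $\theta=c'(a,B)\min\{1,pd/n\}$ with $c'(a,B)$ small. Let $M'$ be an independent posterior draw, with corresponding $U'$ and $Y'$. Then
$$\mathbb E\|Y-Y'\|^2=2\,\mathbb E\|Y\|^2-2\,\mathbb E\big\|\mathbb E[Y\mid S]\big\|^2\ge c\,a.$$
Taylor's theorem gives $\|\pi(U)g-g-\theta Y\|\le(C_0\ell_*\theta)^2/2$. So, for $c'(a,B)$ small enough, $W=U^{-1}U'$ satisfies
$$\mathbb E\|\pi(W)g-g\|^2\ge c\,a\,\theta^2. \tag{12}$$

**Step 4: from $\theta^2$ to $\theta$.** On the eigenspaces containing $g$, we have $\|\pi(W)-I\|\le2C_0\ell_*\theta$. Let $m=\lfloor1/(4C_0\ell_*\theta)\rfloor$. On those spaces, $\sum_{j<m}\pi(W)^j$ is within $m/2$ of $mI$. Hence $\|\pi(W^m)g-g\|\ge\frac m2\|\pi(W)g-g\|$. Subadditivity gives
$$m\,\rho(W)\ge\rho(W^m)\ge\tfrac14\|\pi(W^m)g-g\|^2\ge\frac{m^2}{16}\|\pi(W)g-g\|^2 .$$
By (12) and (2), $\mathrm{Err}(n)\ge c\,a\theta/\ell_*$. ∎

## D Proof of Theorem 5.5

The case $r=0$ is trivial. In this appendix, constants hidden in $O(\cdot)$ may depend on $P$ and $h$. The density $q$ of $P$ is positive, and both $q$ and $\nabla q$ have Gaussian tails.

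**Local geometry.** Let $\Lambda_j=\{\langle v_j,x\rangle=b_j\}$ be the distinct hyperplanes, with unit normals $v_j$. Changing $h$ on a null set, assume that $\{h=1\}$ is the closure of the union of the positive cells.

Let $\Lambda_j^*$ be the set of points of $\Lambda_j$ that lie on no other hyperplane and across which $h$ changes. Let $V$ be the span of those $v_j$ for which $\Lambda_j^*\ne\emptyset$. Then $h$ is invariant under translation in a direction exactly when that direction is orthogonal to $V$. So $\dim V=r$.

For skew $M$ define the seminorm
$$\|M\|_h=\sum_j\int_{\Lambda_j^*}|\langle v_j,My\rangle|\,q(y)\,dy.$$
If $\langle Mv_j,y\rangle$ vanishes on an open piece of $\Lambda_j$, then $Mv_j$ is parallel to $v_j$, and so it is zero. The kernel of the seminorm is therefore $\mathfrak{so}(V^\perp)$. Let $\mathfrak m$ be a complement of this kernel. Its dimension is
$$k=rd-r(r+1)/2\ge r(d-1)/2.$$

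Fix a small $\delta$, and call $x$ *near* $\Lambda_j$ if its distance to $\Lambda_j$ is at most $2\delta\|x\|$. The points near two hyperplanes have probability $O(\delta^2)$.

For $\|M\|_{op}\le\delta$, define a linearized classifier $\tilde h_M$. Suppose $x=y+uv_j$ is near $\Lambda_j$ only, with $y\in\Lambda_j^*$. Then $\tilde h_M(x)$ is the label on the side of $\Lambda_j$ indicated by the sign of $u+\langle v_j,My\rangle$. At all other points, $\tilde h_M=h$.

We have $\langle v_j,e^Mx\rangle-b_j=u+\langle v_j,My\rangle+O(\delta^2\|x\|)$. Integrating over $u$ gives, uniformly for $\|M\|_{op},\|M'\|_{op}\le\delta$,
$$P(\tilde h_M\ne h\circ e^M)=O(\delta^2),\qquad P(\tilde h_M\ne\tilde h_{M'})=\|M-M'\|_h+O(\delta^2). \tag{13}$$

**Lower bound.** Let $M$ be uniform on $\{M\in\mathfrak m:\|M\|_h\le\beta\}$, where $\beta=k/(C_1n)$ and $C_1$ is fixed below. We may take $\delta=O(1/n)$. Consider the task rotated by $e^{-M}$. Its target is $h\circ e^M$. By convexity, its input law $P^M$ satisfies
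$$\mathrm{KL}(P^M\|P)\le\frac{\mathbb E\|e^{-M}z-z\|^2}{2\sigma^2}=O(n^{-2}). \tag{14}$$
By (13), (14) and Pinsker's inequality, the training set is within total variation $o(1)$ of a set $\tilde S$ with inputs from $P$ and labels $\tilde h_M$.

For each $y$, the variable $Z=\langle v_j,My\rangle$ is symmetric and log-concave. By Borell's lemma, $\Pr(Z>u)\le Ce^{-cu/\mathbb E|Z|}$ for $u>0$. Thus $\int_{\mathbb R} H(\Pr(Z>u))\,du\le C_1\mathbb E|Z|$ for an absolute constant $C_1$. Integrating over the facets,
$$I(M;\tilde S)\le n\,H(\tilde h_M(x)\mid x)\le n\big(C_1\mathbb E\|M\|_h+O(\delta^2)\big)\le k+o(1).$$

Fix a classifier $\phi$. By (13), for large $n$ the set of $M$ with $P(\phi\ne\tilde h_M)\le\beta/300$ has $\|\cdot\|_h$-diameter at most $\beta/100$. Its prior mass is at most $100^{-k}$. By (1), an algorithm given $\tilde S$ achieves this accuracy with probability at most
$$\frac{k+\log2+o(1)}{k\log100}<0.4.$$

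So on the true training set, with probability at least $1/2$, the output satisfies $P(\phi\ne h\circ e^M)\ge\beta/400$. Squared Hellinger distance is at most relative entropy, so (14) gives $\sqrt{P^M(A)}\ge\sqrt{P(A)}-O(1/n)$ for every event $A$. Hence $\mathrm{Err}(n)\ge c\beta\ge c\,rd/n$ for large $n$.

**Upper bound.** The class $\{h\circ U:U\in O(d)\}$ has finite VC dimension, since its members are Boolean combinations of a fixed number of halfspaces. Keep the members that fit the first $\lfloor n/2\rfloor$ examples. Run the one-inclusion algorithm for this subclass on the remaining examples. The expected error is at most $2/n$ times the expected VC dimension of the subclass on the remaining inputs and the test point. It suffices to show that this dimension is at most $rd$ with probability $1-o(1)$.

By the usual VC bound, with probability $1-o(1)$ every member kept has error at most $n^{-0.9}$.

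The stabilizer of $h$ is a closed subgroup. It contains $SO(V^\perp)$, and by (13) its Lie algebra is exactly $\mathfrak{so}(V^\perp)$. By compactness, any $U$ with small error is close to the stabilizer. So $h\circ U=h\circ e^M$ for some small $M\in\mathfrak m$. By (13), every member kept has this form with $\|M\|_{op}\le\delta=O(n^{-0.9})$.

Since $n\delta^2\to0$, with probability $1-o(1)$ none of the remaining points is near two hyperplanes. The label of each such point is then either constant on the subclass, or is determined by a closed halfspace condition on the matrix $P_Ve^M$. This matrix ranges over a space of dimension $rd$, so at most $rd$ of the points can be shattered.

The resulting bound is the same for every rotation of the task. Symmetrizing the algorithm gives $\limsup n\,\mathrm{Err}(n)\le2rd$. ∎
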